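\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\iprod}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{Online Non-Convex Learning:\\ A Short Proof for Following the Perturbed Leader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suggala and Netrapalli proved that Follow the Perturbed Leader (FTPL), with exponential noise and an approximate optimization oracle, has regret $O(T^{-1/2})$ on non-convex Lipschitz losses. We give a short, self-contained proof of their theorem, with every constant equal to one. It bounds the loss in each round by an increment of the optimal perturbed value plus a second difference of that value, and needs neither a stability bound nor the be-the-leader lemma. The same argument proves their bound for optimistic FTPL.
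\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper concerns online learning when the losses are Lipschitz but need not be convex. A learner repeatedly commits to an action, sees a loss function, and tries to do nearly as well as the best fixed action. Since minimizing even one such loss can be intractable, the learner is given an oracle for offline optimization. The Follow the Perturbed Leader (FTPL) algorithm calls this oracle once per round, on the sum of the past losses and a random linear function.

\citet{agarwal2019} showed that FTPL with exponential noise has average regret $O(T^{-1/3})$, and \citet{suggala2020} obtained the optimal rate $O(T^{-1/2})$. Both proofs use the be-the-leader lemma to reduce regret to the distance between consecutive predictions. Most of the effort then goes into bounding this distance, by tracking how the predictions move when the noise changes.

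Here we prove the theorem of \citet{suggala2020} without comparing any two predictions. We work with the optimal \emph{value} of the perturbed problem, and use two facts about it, each proved in a few lines. The first is an inequality valid for an arbitrary pair of actions. We take one action to be the prediction and minimize over the other, which gives a bound on the loss that telescopes. The second fact bounds the expectation of the error term.

\section{Problem Setup and Main Results}
\label{sec:setup}
The actions form a nonempty set $\X\subseteq\R^d$ of finite $\ell_\infty$ diameter $D$. The set need not be convex or closed. In round $t$ the learner picks $\x_t\in\X$ and then sees a loss $f_t:\X\to\R$ satisfying $|f_t(\x)-f_t(\y)|\le L\norm{\x-\y}_1$ for all $\x,\y\in\X$. Write $f_{1:t}=f_1+\dots+f_t$, with $f_{1:0}=0$. The (average) regret is
\[
R_T=\frac1T\sum_{t=1}^T f_t(\x_t)-\frac1T\inf_{\x\in\X}f_{1:T}(\x).
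\]

\paragraph{Approximate Optimization Oracle.}
Fix $\alpha,\beta\ge0$ and put $\gamma(\sigma)=\alpha+\beta\norm{\sigma}_1$. Given $F:\X\to\R$ and $\sigma\in\R^d$, an $(\alpha,\beta)$-approximate oracle outputs a point $\x^*=\mathcal O_{\alpha,\beta}(F,\sigma)$ of $\X$ with
\[
F(\x^*)-\iprod{\sigma}{\x^*}\le\inf_{\x\in\X}\{F(\x)-\iprod{\sigma}{\x}\}+\gamma(\sigma).
\]
We assume nothing else about the oracle, except the measurability needed to define the expected regret.

\paragraph{FTPL.}
Let $\mathrm{Exp}(\eta)$ be the law with density $\eta e^{-\eta s}$ on $s\ge0$. In each round, FTPL draws a fresh vector $\sigma_t\sim\mathrm{Exp}(\eta)^d$ with independent coordinates and plays
\[
\x_t=\mathcal O_{\alpha,\beta}(f_{1:t-1},\sigma_t).
\]

\paragraph{Optimistic FTPL (OFTPL).}
This variant, which \citet{suggala2020} modeled on the methods of \citet{rakhlin2013}, uses $f_1,\dots,f_{t-1}$ to form a guess $g_t$ of the next loss. It plays
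\[
\x_t=\mathcal O_{\alpha,\beta}(f_{1:t-1}+g_t,\sigma_t).
\]

\subsection{Main Results}
We take the losses to be fixed in advance. Appendix~\ref{sec:adaptive} shows that the same proofs cover a non-oblivious adversary.

\begin{theorem}[Non-Convex FTPL]
\label{thm:ftpl}
In the setting above, for every $\eta>0$, FTPL with an $(\alpha,\beta)$-approximate oracle satisfies
\[
\E{R_T}\le\eta d^2DL^2+\frac{d(\beta T+D)}{\eta T}+\alpha.
\]
\end{theorem}

\begin{theorem}[Non-Convex OFTPL]
\label{thm:oftpl}
If each $f_t-g_t$ is $L_t$-Lipschitz in the $\ell_1$ norm, then for every $\eta>0$, OFTPL with an $(\alpha,\beta)$-approximate oracle satisfies
\[
\E{R_T}\le\eta d^2D\sum_{t=1}^T\frac{L_t^2}{T}+\frac{d(2\beta T+D)}{\eta T}+2\alpha.
\]
\end{theorem}

These imply Theorems 1 and 2 of \citet{suggala2020} for all values of the parameters. The bounds there are stated up to constant factors (their proof gives $125$ in the first term), and have an additional term, $\beta dL$ or $\beta d\sum_tL_t/T$ respectively. For $L>0$ and $\eta=1/(L\sqrt{dT})$, Theorem~\ref{thm:ftpl} reads
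\[
\E{R_T}\le 2DLd^{3/2}T^{-1/2}+\alpha+\beta Ld^{3/2}T^{1/2},
\]
which is $O(T^{-1/2})$ once $\alpha=O(T^{-1/2})$ and $\beta=O(T^{-1})$.

\section{Background}
\label{sec:background}
We describe the earlier arguments and what ours shares with them. None of their results is used in our proofs.

\paragraph{Online Linear Optimization.}
FTPL is due to \citet{hannan1957}, and its analysis through the be-the-leader lemma and stability to \citet{kalai2005}. For linear losses, \citet{abernethy2014} instead use the expected optimal perturbed value as a potential, and control the regret by its Hessian. We telescope the same potential. Their analysis rests on the fact that a linear loss merely translates the argument of the potential. A non-linear loss does not, and Lemma~\ref{lem:two} below takes the place of that fact.

\paragraph{Online Non-Convex Optimization.}
The idea of shifting one coordinate of the noise at a time, and paying for the shift by memorylessness, was used in this setting by \citet{agarwal2019}. Shifts of order $dL$ come from \citet{suggala2020}. We keep both ideas, but apply them to values instead of minimizers. The proof of \citet{suggala2020} consists of a be-the-leader induction, two approximate monotonicity lemmas, a case split on whether a coordinate carries its share of $\norm{\x_t-\x_{t+1}}_1$, and a self-bounding inequality for the expectation of this distance. Later papers, such as \citet{neel2020} and \citet{charikar2026}, quote the resulting stability bound.

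The closest argument we know is in the current arXiv version of the book of \citet[Algorithm~40]{hazanbook}, which analyzes non-convex FTPL with Gaussian noise and an exact oracle. (Our description is based on excerpts of that analysis.) It already combines the optimal perturbed value with a second, symmetric perturbation, and we claim no priority for this idea. It also applies the be-the-leader lemma to auxiliary exact leaders, which requires compactness and a tie-breaking rule. A potential argument for Gaussian FTPL over VC classes, due to Buzaglo and Hazan, is presented and extended to approximate oracles by \citet[Appendix~A]{okoroafor2026}.

Our simplification is to leave the comparison point free and minimize over it at the end. This removes the auxiliary leaders and the be-the-leader lemma, and the oracle's error enters through a single substitution. Using coordinate shifts as the second perturbation gives the theorem for exponential noise. For a direct comparison, Appendix~\ref{sec:further} runs the same proof with Gaussian noise.

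\section{Non-Convex FTPL}
\label{sec:ftpl}
This section contains the whole proof of Theorem~\ref{thm:ftpl}. Translating $\X$, together with the functions on it, changes each perturbed objective by a constant and so preserves the oracle's guarantee. We may therefore assume $\X\subseteq[0,D]^d$. For a bounded $F:\X\to\R$, any $\sigma\in\R^d$ and any $c\ge0$, define the \emph{value function} of $F$ and its second difference by
\[
V(\sigma)=\inf_{\x\in\X}\{F(\x)-\iprod{\sigma}{\x}\},
\qquad
\Delta_cV(\sigma)=\frac1d\sum_{i=1}^d\big[2V(\sigma)-V(\sigma+c\e_i)-V(\sigma-c\e_i)\big],
\]
where $\e_1,\dots,\e_d$ is the standard basis. The function $V$ is finite and Lipschitz, so the expectations below exist.

The idea is easiest to see for $d=1$. There $V$ is the lower envelope of a family of lines, with one line of slope $-\x$ for each action $\x$. If two distant actions are both nearly optimal at $\sigma$, then $V$ must bend near $\sigma$. But its slope changes by at most $D$ in total, so it bends little near a widely spread random point. The two lemmas make these statements precise in any dimension.

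\begin{lemma}[Two points]
\label{lem:two}
Fix $\sigma\in\R^d$ and let $H(\z)=F(\z)-\iprod{\sigma}{\z}$. For all $\x,\y\in\X$,
\[
\frac cd\norm{\x-\y}_1\le H(\x)+H(\y)-2V(\sigma)+\Delta_cV(\sigma).
\]
\end{lemma}
\begin{proof}
By definition, $V(\sigma+c\e_i)\le H(\x)-cx_i$ and $V(\sigma-c\e_i)\le H(\y)+cy_i$. Add these, first exchanging $\x$ and $\y$ if $x_i<y_i$, to get
\[
V(\sigma+c\e_i)+V(\sigma-c\e_i)\le H(\x)+H(\y)-c|x_i-y_i|.
\]
Now average over $i$.
\end{proof}

\begin{lemma}[Mean second difference]
\label{lem:mean}
If $\sigma\sim\mathrm{Exp}(\eta)^d$, then $\E{\Delta_cV(\sigma)}\le\eta c^2D$.
\end{lemma}
\begin{proof}
The $i$th summand of $\Delta_cV(\sigma)$ equals $h(\sigma+c\e_i)-h(\sigma)$, where $h(\sigma)=V(\sigma-c\e_i)-V(\sigma)$. Since $0\le x_i\le D$ on $\X$, we have $0\le h\le cD$. By memorylessness,
\[
\E{h(\sigma)}\ge\E{h(\sigma)\mathbf 1\{\sigma_i\ge c\}}=e^{-\eta c}\,\E{h(\sigma+c\e_i)}.
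\]
So each summand has mean at most $(1-e^{-\eta c})\,cD\le\eta c^2D$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:ftpl}.}
Let $V_t$ be the value function of $f_{1:t}$. Apply Lemma~\ref{lem:two} with $F=f_{1:t-1}$, $\sigma=\sigma_t$, $c=dL$ and $\x=\x_t$. The oracle guarantees $H(\x_t)\le V_{t-1}(\sigma_t)+\gamma(\sigma_t)$, so for every $\y\in\X$,
\begin{align*}
f_t(\x_t)&\le f_t(\y)+L\norm{\x_t-\y}_1\\
&\le f_t(\y)+H(\y)-V_{t-1}(\sigma_t)+\Delta_cV_{t-1}(\sigma_t)+\gamma(\sigma_t).
\end{align*}
The infimum of $f_t(\y)+H(\y)$ over $\y$ is $V_t(\sigma_t)$. Hence
\begin{equation}
\label{eqn:round}
f_t(\x_t)\le V_t(\sigma_t)-V_{t-1}(\sigma_t)+\Delta_cV_{t-1}(\sigma_t)+\gamma(\sigma_t).
\end{equation}
Take expectations, apply Lemma~\ref{lem:mean}, and sum over $t$. Every $\sigma_t$ has the law of $\sigma\sim\mathrm{Exp}(\eta)^d$, and $\E{\norm{\sigma}_1}=d/\eta$, so
\[
\sum_{t=1}^T\E{f_t(\x_t)}\le\E{V_T(\sigma)-V_0(\sigma)}+T\Big(\eta d^2L^2D+\alpha+\frac{\beta d}{\eta}\Big).
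\]
Finally, $0\le\iprod{\sigma}{\x}\le D\norm{\sigma}_1$ on $\X$, so $V_T(\sigma)\le\inf_\X f_{1:T}$ and $-V_0(\sigma)\le D\norm{\sigma}_1$. The first term on the right is thus at most $\inf_\X f_{1:T}+dD/\eta$. Dividing by $T$ gives the theorem.\qed

\section{Non-Convex OFTPL}
\label{sec:oftpl}
Theorem~\ref{thm:oftpl} needs one more inequality. Keep $V_t$ as above, and let $W_t$ be the value function of $F=f_{1:t-1}+g_t$. This $F$ is bounded, because the losses and $f_t-g_t$ are Lipschitz on a bounded set. Let $H(\z)=F(\z)-\iprod{\sigma_t}{\z}$ and $c=dL_t$. The Lipschitz property of $f_t-g_t$ and Lemma~\ref{lem:two} give, for every $\y\in\X$,
\[
f_t(\x_t)-g_t(\x_t)\le\big[f_t(\y)-g_t(\y)+H(\y)\big]+H(\x_t)-2W_t(\sigma_t)+\Delta_cW_t(\sigma_t).
\]
The infimum of the bracket over $\y$ is $V_t(\sigma_t)$. The definition of $V_{t-1}$ also gives
\[
g_t(\x_t)\le H(\x_t)-V_{t-1}(\sigma_t).
\]
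Adding the two inequalities and using the oracle's guarantee $H(\x_t)\le W_t(\sigma_t)+\gamma(\sigma_t)$, we obtain
\begin{equation}
\label{eqn:round_opt}
f_t(\x_t)\le V_t(\sigma_t)-V_{t-1}(\sigma_t)+\Delta_cW_t(\sigma_t)+2\gamma(\sigma_t).
\end{equation}
By Lemma~\ref{lem:mean}, the last two terms together have mean at most $\eta d^2L_t^2D+2\alpha+2\beta d/\eta$. The means of the first two telescope to at most $\inf_\X f_{1:T}+dD/\eta$, as before. This proves Theorem~\ref{thm:oftpl}.\qed

\section{Conclusion}
\label{sec:conclusion}
The regret bounds of \citet{suggala2020} for FTPL and OFTPL follow from two elementary properties of the optimal perturbed value. The per-round inequalities \eqref{eqn:round} and \eqref{eqn:round_opt} hold for every realization of the noise. To analyze another noise distribution, it is therefore enough to bound the size of the noise and the mean of one second difference.

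\appendix
\section{Non-oblivious Adversaries}
\label{sec:adaptive}
Suppose $f_t$ may depend on $\x_1,\dots,\x_{t-1}$. The fresh vector $\sigma_t$ is still independent of $(f_1,\dots,f_t)$. Let $v_t$ be the integral of $V_t$ against $\mathrm{Exp}(\eta)^d$, which is a function of $f_1,\dots,f_t$. Since \eqref{eqn:round} holds pointwise, Lemma~\ref{lem:mean} gives
\[
\E{f_t(\x_t)-v_t+v_{t-1}\mid f_1,\dots,f_t}\le\eta d^2L^2D+\alpha+\beta d/\eta.
\]
Moreover, $v_T-v_0\le\inf_\X f_{1:T}+dD/\eta$ for every realized sequence of losses. Taking expectations and summing over $t$ gives the bound of Theorem~\ref{thm:ftpl}. Starting from \eqref{eqn:round_opt} gives that of Theorem~\ref{thm:oftpl}, for fixed constants $L_t$.

\section{Stability and Gaussian Noise}
\label{sec:further}
The two remarks here relate our proof to the earlier ones. Neither is needed for the theorems.

\paragraph{Stability.}
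The stability bound of \citet{suggala2020} also follows from the two lemmas, up to constants. Let $L>0$, and let $\x$ and $\y$ be the oracle's outputs for $f_{1:t-1}$ and $f_{1:t}$ at a common $\sigma\sim\mathrm{Exp}(\eta)^d$. With $F=f_{1:t-1}$, the oracle's guarantees give
\[
H(\x)\le V(\sigma)+\gamma(\sigma),\qquad H(\y)\le H(\x)+L\norm{\x-\y}_1+\gamma(\sigma).
\]
Lemma~\ref{lem:two} with $c=2dL$ then yields $L\norm{\x-\y}_1\le\Delta_cV(\sigma)+3\gamma(\sigma)$. By Lemma~\ref{lem:mean},
\[
\E{\norm{\x-\y}_1}\le4\eta d^2DL+\frac3L\Big(\alpha+\frac{\beta d}{\eta}\Big).
\]

\paragraph{Gaussian noise.}
Let $\xi,\xi'$ be independent standard Gaussian vectors, and let $w=\E{\sup_{\x\in\X}\iprod{\xi}{\x}}$. Suppose the losses are $G$-Lipschitz in the $\ell_2$ norm, and each $\sigma_t$ is distributed as $s\xi$ for some $s>0$. In the proof of Lemma~\ref{lem:two}, replace $\e_i$ by $\xi'$ and take $c=G\sqrt{\pi/2}$, so that $c\,\E{|\iprod{\xi'}{\x-\y}|}=G\norm{\x-\y}_2$. Then \eqref{eqn:round} follows as before, now with
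\[
\Delta_cV(\sigma)=2V(\sigma)-2\,\mathbb E_{\xi'}[V(\sigma+c\xi')].
\]
The vector $s\xi+c\xi'$ has the law of $r\xi$, where $r=\sqrt{s^2+c^2}$. Hence
\[
\E{\Delta_cV(s\xi)}=2\,\E{V(s\xi)-V(r\xi)}\le2(r-s)w\le c^2w/s.
\]
Also $\E{V_T(s\xi)}\le\inf_\X f_{1:T}$, because $\xi$ has mean zero, and $\E{V_0(s\xi)}=-sw$. Summing \eqref{eqn:round} with $s=c\sqrt T$ gives
\[
\E{R_T}\le Gw\sqrt{2\pi/T}+\E{\gamma(s\xi)}.
\]

\end{document}
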